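# On Small Monotone Neural Nets That Are Fragile and Hard to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

A single threshold neuron is stable under random noise, and so is a small constant-depth circuit of AND and OR gates. Benjamini, Kalai and Schramm conjectured a similar stability for constant-depth threshold networks with non-negative weights. We show that such networks need have essentially no stability beyond what monotonicity alone provides.

We construct monotone threshold circuits on $n$ bits, of *fixed depth* and *polynomial size*, whose output is decorrelated by noise of rate $n^{-1/2+o(1)}$. We then prove that even weakly learning such circuits under the uniform distribution has statistical query complexity $2^{n^{1/2-o(1)}}$. In both results the exponent $1/2$ is optimal, even among all monotone functions. Assuming subexponentially secure pseudorandom functions in constant-depth threshold circuits, we also show that learning with membership queries takes time $2^{n^{\Omega(1)}}$.

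## 1 Introduction

Deshpande & Karmalkar (2017) proposed noise-stability as an explanation of why natural concepts have small, learnable neural networks. They showed that a boolean function with noise-sensitivity $O(\delta\sqrt\epsilon)$ at noise rate $\epsilon$ is $\delta$-close to a two-layer threshold circuit whose size does not depend on the dimension. The reach of this explanation depends on the converse question: which small networks are forced to be robust, and hence learnable?

With weights of both signs, two layers already compute parity. The natural candidates are therefore networks with non-negative weights. Each of their gates is noise-stable by Peres (2004), and gates cannot cancel one another. Benjamini et al. (1999, Conjecture 7.3) conjectured that at constant depth such a network stays noticeably correlated with its noisy copy, at a noise rate inverse-polylogarithmic in its size; see also Kalai (2018).

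If these networks were stable even at some noise rate $n^{-o(1)}$, low-degree regression would learn them in time $2^{n^{o(1)}}$. For arbitrary monotone functions, stability is guaranteed only below the rate $n^{-1/2}$, and the learning algorithm of Bshouty & Tamon (1996) takes time $2^{\tilde O(\sqrt n)}$ for constant error. We show that restricting to fixed depth and polynomial size improves neither exponent.

## 2 Our Results

A monotone threshold circuit is a feed-forward network of linear threshold gates with non-negative integer weights. Its size is the number of gates plus the sum of all weights, so small circuits also have small weights. Inputs are uniform on $\{-1,1\}^n$, and $n$ is sufficiently large.

**Theorem 1.** *There are absolute constants $d,C$ and monotone threshold circuits $f:\{-1,1\}^n\to\{-1,1\}$ of depth $d$ and size at most $n^C$ such that*
$$\mathrm{NS}_\epsilon(f)\ \ge\ \tfrac12-C\,2^{-(\log n)^{3/4}}\qquad\text{whenever}\qquad n^{-1/2}\,2^{C(\log n)^{3/4}}\le\epsilon\le\tfrac12 .$$

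Thus the conjecture fails even when "polylogarithmic" is weakened to "subpolynomial". Theorem 1 rules out learning by low-degree polynomials. The next theorem rules out all efficient statistical query algorithms, with no complexity assumption.

**Theorem 2.** *There are absolute constants $d,C$, a number $N=n^{1/2-o(1)}$, and a distribution over monotone threshold circuits of depth $d$ and size at most $n^C$ with the following property. For every algorithm making at most $2^{N/4}$ statistical queries of tolerance $2^{-N/4}$, there are valid answers under which the expected agreement of its hypothesis with the target is at most $1/2+o(1)$.*

For unrestricted algorithms we need a cryptographic assumption.

**Theorem 3.** *Let $0<\alpha<1$. Suppose that, for all large $N$, there is a pseudorandom function family on $N$ bits, computed by threshold circuits of constant depth and polynomial size, against which oracle circuits of size $2^{N^\alpha}$ have advantage $o(1)$. Then there are constants $d,C$ such that, for every fixed $\eta>0$, no algorithm with membership queries and running time $2^{n^{\alpha/3}}$ achieves expected agreement $1/2+\eta$ on all monotone threshold circuits of depth $d$ and size at most $n^C$.*

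### 2.1 Obstacles to improvements

Every monotone function has total influence at most $\sqrt n$, and hence $\mathrm{NS}_\epsilon(f)\le\epsilon\sqrt n$. So the noise rate in Theorem 1 is optimal up to the factor $n^{o(1)}$. The algorithm of Bshouty & Tamon (1996) can be run with statistical queries, so the exponent in Theorem 2 is also optimal. Threshold gates are essential, since constant-depth AND/OR circuits are learnable in quasi-polynomial time by Linial et al. (1993). Our construction is probabilistic, and its depth is a large constant that we have not optimized.

The proofs rest on a random monotone function that stays close to the *average* of its inputs but locally follows a *single* input. A tree of such functions is very sensitive, and also deep. However, most of its subtrees can be replaced by their averages, which one layer of threshold gates computes.

We use this observation twice. First, for $2^{(\log n)^{3/4}}$ inputs, we choose the scales in the tree so that only polylogarithmically many nodes need to be kept, which lets us flatten the tree. Second, we stack about $(\log n)^{1/4}$ levels of these flattened trees and keep only one path. Periodicity reduces the whole path to one linear inequality. This step loses a factor $2^{\tilde O((\log n)^{1/4})}$ in sensitivity, which is small enough for the first construction to restore.

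## 3 Related Work

Talagrand (1996) introduced random monotone DNFs, of size $2^{\Theta(\sqrt n)}$, that are sensitive at noise rate $n^{-1/2}$. Mossel & O'Donnell (2003) analysed this sensitivity and came close to the same rate with iterated majorities of growing depth. Yao (1989) and Håstad & Goldmann (1991) proved worst-case lower bounds for monotone threshold circuits of constant depth, which motivated the conjecture above.

Dachman-Soled et al. (2009) proved cryptographic hardness of learning monotone circuits, and Feldman et al. (2011) proved statistical query lower bounds for shallow monotone formulas. Their constant-depth results concern AND/OR circuits, for which hardness cannot exceed quasi-polynomial. We follow their plan of hiding a hard function on slices, as in Berkowitz (1982), and amplifying it by a noise-sensitive function, as in O'Donnell (2004). The new ingredient is an amplifier with polynomial gain, fixed depth and polynomial size.

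Our basic gate is a real-valued relative of Talagrand's DNF, built like the max-stable processes of de Haan (1984). Our flattening uses tree separators in the manner of Ruzzo (1980) and Valiant et al. (1983).

## 4 Preliminaries

Logarithms are in base 2. We write $\bar z$ for the average of the coordinates of $z$, and $e_a$ for a standard basis vector. The value $1$ stands for true.

**Definition 1.** *$\mathrm{NS}_\epsilon(f)=\Pr(f(x)\ne f(y))$, where $x$ is uniform and $y$ differs from $x$ in each coordinate independently with probability $\epsilon$.*

This quantity is non-decreasing in $\epsilon\in[0,1/2]$.

**Definition 2.** *A circuit computes an integer-valued function $Y$ in unary if it has a gate for $[Y\ge t]$ for each integer $t$ with $\min Y<t\le\max Y$. The spread of $Y$ is $\max Y-\min Y$. A function of integers is cheap if, given unary inputs of spread at most $n$, a monotone threshold circuit of depth $O(1)$ and size $n^{O(1)}$ computes it in unary.*

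**Lemma 1.** *Any constant-depth, polynomial-size composition of the following operations is cheap: maxima, sums with positive integer coefficients bounded by $n^{O(1)}$, addition of an arbitrary integer, and $Y\mapsto\lfloor Y/q\rfloor$ for a positive integer $q$.*

*Proof.* Thresholds of a maximum are ORs. Thresholds of a sum are monotone threshold gates, since $Y=\min Y+\sum_{t>\min Y}[Y\ge t]$. The other two operations relabel gates. Each layer increases spreads by at most a polynomial factor. □

**Definition 3.** *A weighted grammar has a finite set of symbols. A rule derives a symbol from an $m$-tuple of symbols, and has an integer weight determined by these symbols. Some symbols are terminal and have variable weights. A derivation is an ordered tree labelled by symbols, whose internal nodes follow rules and whose leaves are terminal. Its weight is the sum of the weights of its nodes. The value of a symbol is the largest weight of a derivation with that root.*

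**Lemma 2.** *Suppose $m\ge2$, there are at most $2^s$ symbols with $s\ge1$, and every derivation has at most $T$ nodes. Then the values are computed from the terminal weights by $2\lceil\log_mT\rceil$ layers of maximum and sum gates, with $2^{O(sm^2)}$ gates per layer. Each sum has at most $4m^2$ terms and an additive constant.*

*Proof.* Allow a derivation to have one *hole*, a leaf of weight zero with an arbitrary label $\psi$. Write $\psi=\emptyset$ if there is no hole. We define $V_j(\phi,\psi)$ with two properties:

- It is $-\infty$ or the weight of some derivation with root $\phi$ and hole $\psi$.
- It is at least the weight of every such derivation with between $1$ and $m^j$ non-hole nodes.

Let $V_0(\phi,\emptyset)$ be the weight of $\phi$ if $\phi$ is terminal, and let all other $V_0$ be $-\infty$.

A *skeleton* is a labelled tree with at most $4m^2$ nodes and at most one hole. A node with $m$ children must follow a rule and gets its weight. A node $\phi'$ with one child $\psi'$ gets weight $V_j(\phi',\psi')$. A non-hole leaf $\phi'$ gets weight $V_j(\phi',\emptyset)$. No other nodes are allowed. Let $V_{j+1}(\phi,\psi)$ be the largest weight of a skeleton with root $\phi$ and hole $\psi$. There are $2^{O(sm^2)}$ skeletons, and the first property follows by substitution.

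For the second property, take a derivation with at most $m^{j+1}$ non-hole nodes. Repeatedly mark a lowest node whose remaining subtree has more than $m^j$ non-hole nodes, and set that subtree aside. This marks fewer than $m$ nodes. Also mark the hole, and then all least common ancestors of marked nodes. At most $2m$ nodes are now marked.

Removing them leaves at most $2m^2+1$ components, each with at most $m^j$ nodes. A component has at most one marked node directly below it, because the least common ancestor of two would lie in the component. Contracting each component to its top node gives a skeleton of no smaller weight.

Finally, whether a gate equals $-\infty$ does not depend on the terminal weights, so such gates can be deleted. □

The next lemma is the slice trick of Berkowitz (1982).

**Lemma 3.** *If $h:\{-1,1\}^N\to\{-1,1\}$ has a threshold circuit of constant depth and polynomial size, with weights of either sign, then $z=h(x)+\sum_ix_i$ is computed in unary by a monotone threshold circuit of constant depth and polynomial size.*

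*Proof.* Only thresholds $t\equiv N+1\pmod2$ matter. Computing every gate together with its negation, write $h$ as a monotone circuit in the literals. Replace each negated literal $-x_i$ by $[\sum_{j\ne i}x_j\ge t]$. The resulting monotone circuit $h_t$ agrees with $h$ when $\sum_ix_i=t-1$. So $z\ge t$ exactly when $\sum_ix_i\ge t+1$, or when $\sum_ix_i\ge t-1$ and $h_t(x)=1$. □

We also use Bernstein's inequality; see Vershynin (2018, Theorem 2.8.2).

**Lemma 4.** *If $\xi_i\ge0$ are independent with $\mathbb Ee^{\xi_i/2}\le K$, then for some $c=c(K)>0$,*
$$\Pr\Big(\Big|\sum_ia_i(\xi_i-\mathbb E\xi_i)\Big|>t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_ia_i^2},\frac t{\max_i|a_i|}\Big\}\Big).$$

## 5 Proof of Theorem 1

Fix
$$P=\lceil\log n\rceil,\qquad m=\lceil P^{1/10}\rceil,\qquad r=60,\qquad M=m^{rk},$$
where $k$ is the least integer for which $M\ge2^{P^{3/4}}$. Then $m^r\ge P^6$, $rk\le P^{3/4}$ and $\log M\le2P^{3/4}$. All implied constants in this section are absolute.

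We start with a gate that is close to an average but follows one coordinate.

**Lemma 5.** *There is an absolute constant $K\ge1$ and a distribution $\mathcal D$ of pairs $(\xi,g)\in(0,\infty)\times[0,\infty)^m$, symmetric in the coordinates of $g$, in which exactly one $g_a$ is zero and, for all $\sigma>0$,*
$$\mathbb Ee^{\xi/2}\le K,\qquad \Pr(\text{some }g_a\in(0,\sigma))\le K\sigma,$$
$$\mathbb E\sum_ae^{-\sigma g_a}\le1+\frac K\sigma,\qquad\mathbb E\,e^{\xi/2}\sum_ae^{-\sigma g_a}\le K\Big(1+\frac1\sigma\Big).\tag{1}$$
*For every $\omega>0$ there is a random monotone $\Psi:\mathbb R^m\to\mathbb R$ that always satisfies $\Psi(z+\omega e_a)=\Psi(z)+\omega/m$. For each fixed $z$, it can be coupled with $(\xi,g)\sim\mathcal D$ so that, except with probability $me^{-\omega/m^2}$,*
$$\Psi(z)=\bar z+\xi,\qquad\Psi(z')\ge\Psi(z)+\min_a(z'_a-z_a+g_a)\quad\text{for all }z'.\tag{2}$$

*Proof.* Let $\Pi$ be a Poisson process on $[1,\infty)\times\mathbb R^m$ with intensity $(\lambda/m)^me^{\lambda\bar c}\,d\lambda\,dc$. Consider first the function $z\mapsto\sup_{(\lambda,c)\in\Pi}\min_a(z_a-c_a)$. For fixed $z$, give each point a score and gaps,
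$$t=\min_a(z_a-c_a)-\bar z,\qquad g_a=z_a-c_a-\bar z-t.$$
Then $\bar c=-t-\bar g$. Where a given gap vanishes, this change of variables has Jacobian one. So the pairs $(\lambda,t)$ have intensity $\lambda e^{-\lambda t}$. Given $(\lambda,t)$, the position of the zero gap is uniform, and the other gaps are independent exponentials of rate $\lambda/m$.

The expected number of scores above $t>0$ is $e^{-t}/t$. It is finite, and tends to infinity as $t\downarrow0$. Hence there is almost surely a unique point of highest score, and its score $\xi$ is positive. Let $\mathcal D$ be the law of its score and gaps, which does not depend on $z$. This point witnesses (2) for the supremum above. It also satisfies
$$K:=\mathbb E\,\lambda e^{\xi/2}=\int_0^\infty e^{-t/2}\Big(\frac1t+\frac2{t^2}+\frac2{t^3}\Big)\exp(-e^{-t}/t)\,dt<\infty.$$
Given $(\lambda,\xi)$, some gap lies in $(0,\sigma)$ with probability at most $\lambda\sigma$, and $\sum_ae^{-\sigma g_a}$ has mean at most $1+\lambda/\sigma$. Since $\lambda\ge1$, all four bounds follow.

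It remains to make the function periodic. The intensity is invariant under translating $c$ by the lattice $\Gamma=\{\omega(j-\bar j\mathbf 1):j\in\mathbb Z^m\}$, which lies in the zero-sum hyperplane. Keep the points of $\Pi$ in a fundamental domain, add all their translates, and let $\Psi$ be the corresponding supremum. Its law does not depend on the domain. It has the stated periodicity because $\omega e_a-(\omega/m)\mathbf 1\in\Gamma$.

For fixed $z$, choose the domain consisting of a highest-scoring representative of each class, breaking ties lexicographically. Then $\Psi(z)\le\bar z+\xi$, and in particular $\Psi$ is almost surely finite everywhere. Every nonzero vector of $\Gamma$ has a coordinate at least $\omega/m$. So a point with all gaps below $\omega/m$ is the unique best representative of its class. The best point of $\Pi$ has this property except with probability $me^{-\omega/m^2}$. In that case it is kept, and (2) holds. □

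We now extend this behaviour from $m$ inputs to $M$ inputs.

**Lemma 6.** *For each integer $1\le\Delta\le M$ there is a random pair of monotone functions $\hat G\le G$ from $\mathbb Z^M$ to $\mathbb Z$ with the following properties.*

*(a) $\hat G$ is cheap, and $\hat G(z+M^3e_a)=\hat G(z)+M^2$ for all $z$ and $a$.*

*(b) Always $G(z)\ge\bar z-P^5\Delta$. For each fixed $z$, we have $G(z)\le\bar z+P^5\Delta$ except with probability $n^{-2}$.*

*(c) Call $a$ a pivot of $z$ if $\hat G(z')\ge G(z)+1$ whenever $z'\ge z-\Delta\mathbf 1$ and $z'_a\ge z_a+1$. For each fixed $z$ and $I\subseteq[M]$, the set $I$ contains a pivot of $z$ with probability at least $|I|/(2M)$.*

*Proof.* **Construction.** Take the complete $m$-ary tree of height $rk$, with the inputs at its leaves. For $0\le\ell<k$, *stage* $\ell$ consists of the depths $r\ell,\dots,r\ell+r-1$, and its nodes of depth $r\ell$ are *heads*.

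Put $J=\lceil\log k\rceil$. Let $\nu(\ell)$ be the exponent of 2 in $\ell$, with $\nu(0)=J$. Define the scales
$$S=P^2\Delta,\qquad S_\ell=4^{J-\nu(\ell)}S,$$
so that $S=S_0\le S_\ell\le P^2S$. Write $S_v=S_\ell$ for a node $v$ in stage $\ell$.

Let $\mu=\mathbb E\xi$. Give each internal node an independent $\Psi_v$ from Lemma 5, with $\omega=M^2/S_v$, and the gate
$$\Phi_v(y)=\lfloor S_v(\Psi_v(y/S_v)-\mu)\rfloor.$$
Let $L_v$ be the average of the inputs below $v$. A head has the *base value* $B_v=\lfloor L_v\rfloor-AS_v$, where $A=\lceil r\mu\rceil+2$. A leaf has base value $B_v=z_v$.

A *pruning* is obtained by deleting everything strictly below some set of heads. We evaluate it using base values at its childless nodes and the gates $\Phi_v$ elsewhere. Let $G$ be the largest root value over all prunings. Let $\hat G$ be the largest over prunings with at most $T$ nodes, where $T=P^{O(1)}$ is chosen below.

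**Proof of (a).** Put $q_v=M^2m^{\mathrm{depth}(v)}$. Adding $q_u$ to the value of a child $u$ of $v$ adds $q_v$ to $\Phi_v$. Adding $M^3$ to an input adds $q_v$ to $L_v$ at each ancestor $v$. This proves periodicity.

Define a grammar with symbols $(v,\rho,j)$, where $0\le\rho<q_v$ and $1\le j\le T$. If $v$ is a head or a leaf, then $(v,\rho,1)$ is terminal, with weight $\lfloor(B_v-\rho)/q_v\rfloor$. If $v$ has children $v_1,\dots,v_m$ and $j=1+\sum_aj_a$, a rule derives $(v,\rho,j)$ from the symbols $(v_a,\rho_a,j_a)$, with weight $\lfloor(\Phi_v(\rho_1,\dots,\rho_m)-\rho)/q_v\rfloor$.

A derivation of $(\mathrm{root},\rho,j)$ is a pruning with $j$ nodes, labelled by residues. Suppose a pruning has value $Y$ at $v$. Then the largest weight of a labelling of its subtree at $v$, with residue $\rho$ at $v$, is $\lfloor(Y-\rho)/q_v\rfloor$. Indeed, the upper bound follows inductively from monotonicity and periodicity, and the true residues of the lower nodes attain it. Hence
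$$\hat G=\max_{\rho,j}\big(\rho+M^2\cdot\mathrm{value}(\mathrm{root},\rho,j)\big).$$
There are at most $M^5$ symbols. Since $m^2\log M=O(P^{0.95})$ and $\log_mT=O(1)$, Lemmas 1 and 2 show that $\hat G$ is cheap.

**Proof of (b).** Pruning at the root gives the lower bound. For the rest of the proof fix $z$, and let $Z_v$ be the values in the unpruned tree. Apply Lemma 5 from the leaves upward. We obtain independent pairs $(\xi_v,g_v)\sim\mathcal D$ for which (2) holds at every node, except with probability $n^{-10}$.

For a head $v$, let $X_v=\sum_wm^{-\mathrm{dist}(v,w)}\xi_w$, summed over $v$ and its descendants in the same stage. These coefficients sum to $r$. Expanding the recursion shows that $Z_v-L_v$ is the sum of three terms:

- $S_v(X_v-r\mu)$;
- a rounding error of magnitude at most $rk\le S$;
- $\sum_wm^{-\mathrm{dist}(v,w)}S_w(\xi_w-\mu)$, over descendants in later stages.

The coefficients in the last term are at most $S/P^4$, and their squares sum to at most $2S^2/P^2$. By Lemma 4, (1) and a union bound, except with probability $n^{-2}$, (2) holds at every node, every $\xi_w\le P^2$, and
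$$|Z_v-L_v-S_v(X_v-r\mu)|\le2S_v\quad\text{for every head }v.\tag{3}$$
Since $X_v>0$, this gives $B_v\le Z_v$ at every head. Therefore $G(z)=Z_{\mathrm{root}}\le\bar z+S(rP^2+2)$, which proves (b).

**Choice of a pruning.** Let $s_v$ be the sum of $S_wg_{w,a}$ along the path from the root to $v$, where $a$ is the child taken at $w$. Call a head *open* if $s_v<S_v(X_v+7)$, and *live* if it and all heads above it are open. Prune at every head that is not open. The result has at most $1+2m^r\cdot\#\{\text{live heads}\}$ nodes.

We bound the expected number of live heads in a stage $\ell\ge1$. Let $0=\ell_0<\ell_1<\dots<\ell_b=\ell$ be the partial sums of the binary expansion of $\ell$, largest term first. Thus $b\le J$. For a head $v$ in stage $\ell$, let $v_j$ be the head in stage $\ell_j$ on its path. Then
$$[v\text{ is live}]\ \le\ \prod_{j=1}^b\exp\Big(\frac{X_{v_j}+7}2-\frac{s_{v_j}-s_{v_{j-1}}}{2S_{\ell_j}}\Big).$$
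Take expectations, which factor over nodes, and sum over $v$ by summing over the child taken at each step. Apply (1) in stage $i\in[\ell_{j-1},\ell_j)$ with $\sigma=S_i/(2S_{\ell_j})$. Besides $e^{7/2}$, each $j$ contributes the following factors.

- Nodes that occur in $X_{v_j}$ and are not proper ancestors of $v$ contribute at most $K^r$, by Jensen's inequality.
- The $r$ path nodes in stage $\ell_{j-1}$ contribute at most $(3KS_{\ell_j}/S_{\ell_{j-1}})^r$. This includes their occurrence in $X_{v_{j-1}}$, and uses $S_{\ell_j}\ge S_{\ell_{j-1}}$.
- For $1\le h\le\nu(\ell_j)$, exactly $2^{h-1}$ stages $i\in(\ell_{j-1},\ell_j)$ have $S_{\ell_j}/S_i=4^{-h}$, and these are all the stages in that interval. Their path nodes contribute at most $\prod_h(1+2K4^{-h})^{r2^{h-1}}\le e^{Kr}$.

The scale ratios telescope to at most $4^J$. The expectation is therefore at most
$$\big(e^{7/2}(3K^2e^K)^r\big)^J4^{rJ}=P^{O(1)}.$$
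Summing over $\ell$ and using Markov's inequality, we can fix $T=P^{O(1)}$ so that this pruning has at most $T$ nodes with probability at least $0.9$.

**Proof of (c).** Following zero gaps from the root leads to a leaf $u^*$. By (1), with probability $1-o(1)$ all nonzero gaps at the nodes of this path are at least $2/P^2$. This event and the size bound depend only on the pairs $(\xi_v,g_v)$, and are invariant under automorphisms of the tree. So, with probability at least $0.8|I|/M$, both hold and $u^*\in I$. For nonempty $I$, removing the exceptional event of (b) leaves probability at least $|I|/(2M)$. We show that $u^*$ is then a pivot.

Define $\tilde s_v$ like $s_v$, with each summand rounded down, so that $\tilde s_v\ge s_v-S$. Let $z'\ge z-\Delta\mathbf 1$ with $z'_{u^*}\ge z_{u^*}+1$. We claim that, on input $z'$, each node $v$ of our pruning has value at least $Z_v-\tilde s_v+1$.

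This holds at $u^*$ by assumption. It holds at any other leaf because $\tilde s_v\ge2\Delta$ there. At a head that is not open, (3) gives
$$Z_v-\tilde s_v+1\le L_v-(r\mu+4)S_v+1\le L_v-\Delta-1-AS_v\le B_v(z').$$
Finally, (2) implies
$$\Phi_v(y')\ge Z_v+\min_a\big(y'_a-Z_{v_a}+\lfloor S_vg_{v,a}\rfloor\big)$$
for integer $y'$, which carries the claim from children to parents. At the root it says that $\hat G(z')\ge G(z)+1$. □

The next lemma stacks these functions while keeping the depth constant and the size polynomial. Call a pair $(z,z')$ of integer random variables *$N$-admissible* if it is exchangeable, its values lie in an interval of length $n$, and
$$\operatorname{Var}z\le2N,\qquad\Pr(z'>z)\ge\tfrac1{12},\qquad\Pr(z'<z-2P)\le n^{-2}.$$

**Lemma 7.** *Let $R\ge1$ and $N=M^R\le\sqrt n$. Let $(z_u,z'_u)_{u\in[N]}$ be independent copies of an $N$-admissible pair. There is a cheap boolean function $f$ with*
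$$\Pr(f(z)=-1,\ f(z')=1)\ge P^{-O(R)}.$$

*Proof.* Take the complete $M$-ary tree of height $R$, and again let $L_v$ be the average of the inputs below $v$. For $0\le\ell\le R$ put
$$\Delta_\ell=(5P^5)^{R-\ell},\qquad E_\ell=2P^5\Delta_\ell.$$
Since $R\le P^{1/4}$, we have $\Delta_0\le M$. Give each internal node $v$ of depth $\ell$ an independent pair $(\hat G_v,G_v)$ from Lemma 6, with parameter $\Delta_\ell$. Let $W_v$ be the value obtained by composing the functions $G_v$. Lemma 6(b) and induction give $W_v\ge L_v-E_\ell$ on every input.

For a child $a$ of $v$, let $F_{v,a}(\theta)$ be the value of $\hat G_v$ when child $a$ supplies $\theta$ and every other child $a'$ supplies $\lfloor L_{a'}\rfloor-E_{\ell+1}$. Along a path from the root to a leaf $u$, denote these functions by $F_0,\dots,F_{R-1}$. Define
$$U=\max_{\text{paths}}F_0(F_1(\cdots F_{R-1}(z_u))).$$
Monotonicity gives $U\le W_{\mathrm{root}}$ on every input.

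**Every threshold of $U$ is cheap.** A path has value at least $\tau$ exactly when there are integers $\theta_0=\tau,\theta_1,\dots,\theta_R$ with $F_\ell(\theta_{\ell+1})\ge\theta_\ell$ for all $\ell$ and $z_u\ge\theta_R$. Write $\theta_\ell=M^3j_\ell+\rho_\ell$ with $0\le\rho_\ell<M^3$, and fix the residues $\rho_\ell$. By Lemma 6(a), the conditions become
$$Mj_\ell\le j_{\ell+1}+y_\ell\quad(0\le\ell<R),\qquad j_R\le y_R,$$
where
$$y_\ell=\Big\lfloor\frac{F_\ell(\rho_{\ell+1})-\rho_\ell}{M^2}\Big\rfloor\quad(\ell<R),\qquad y_R=\Big\lfloor\frac{z_u-\rho_R}{M^3}\Big\rfloor.$$
These conditions have an integer solution $j_1,\dots,j_R$ if and only if
$$M^Rj_0\ \le\ y_R+\sum_{\ell<R}M^{R-1-\ell}y_\ell.\tag{4}$$
Necessity follows by taking the weighted sum of the conditions. For sufficiency, set $j_{\ell+1}=Mj_\ell-y_\ell$.

Each $y_\ell$ is a cheap function of the inputs, and all of them can be computed in parallel. The coefficients in (4) are positive and at most $N$. There are $N\cdot M^{3R}=N^4$ choices of path and residues. So $[U\ge\tau]$ is an OR of $N^4$ cheap functions.

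**Some threshold of $U$ is sensitive.** Call a leaf *rising* if $z'_u>z_u$. Call an internal node rising if one of its rising children is a pivot of the vector of its children's values $W(z)$. Condition on the inputs and on all functions below a node, and apply Lemma 6(c). By induction, the root is rising with probability at least $2^{-R}/12$.

By Lemma 6(b), admissibility and Chebyshev's inequality, the following all hold except with probability $2^{-R}/24$:

- $|W_v(z)-L_v(z)|\le E_\ell$ at every node $v$, where $\ell$ is its depth;
- $z'\ge z-2P\mathbf 1$;
- $|\bar z-\mathbb E\bar z|\le10\cdot2^R$.

In that case, every node $a'$ of depth $\ell+1$ satisfies
$$\lfloor L_{a'}(z')\rfloor-E_{\ell+1}\ge W_{a'}(z)-2E_{\ell+1}-2P-1\ge W_{a'}(z)-\Delta_\ell.$$
If the root is also rising, we apply the pivot property upward along a path of rising pivots. This gives
$$U(z')\ge W_{\mathrm{root}}(z)+1>U(z).$$
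The integer $\tau=W_{\mathrm{root}}(z)+1$ lies in a fixed interval of length $P^{O(R)}$. By averaging, we can fix $\tau$ and all the random functions so that $f=[U\ge\tau]$ satisfies the lemma. □

From now on, $N$ is the largest power of $M$ not exceeding $\sqrt n/M^2$. Thus $N\ge\sqrt n/M^3$.

**Lemma 8.** *For every $N$-admissible pair there is a cheap boolean function $F(z,Y)$, of at most $n/(2N)$ integers $z$ and at most $M^2$ auxiliary bits $Y$, such that*
$$\mathbb E\,F(z,Y)F(z',Y)\le O(1/M).$$
*Here the $(z_u,z'_u)$ are independent copies of the pair, and $Y$ is uniform and independent of them.*

*Proof.* We compose four steps. Copies of the previous step always use disjoint inputs, so all pairs of outputs remain exchangeable.

*Step 1: restoring sensitivity.* Lemma 7 gives a function that changes from $-1$ to $1$ with probability $\delta\in[1/M,1/2]$. Count the ones among $B=\lfloor1/(2\delta)\rfloor$ copies. The count has variance at most $M$. It increases with probability at least
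$$B\delta(1-2\delta)^{B-1}\ge1/(4e),$$
and it drops by more than $2P$ with probability at most $1/(2P)!$. So the two counts form an $M$-admissible pair. Apply Lemma 7 to this pair with $R=1$. We obtain a function $f_1$ that changes from $-1$ to $1$ with probability $\delta_1\in[P^{-O(1)},1/2]$.

*Step 2: balancing.* Let $p_1=\Pr(f_1=1)$, and let $Y_0\in[0,2^P)$ be the integer encoded by $P$ auxiliary bits. Put $f_2=1$ exactly when
$$Y_0+2^{P-1}[f_1=1]\ge\lfloor2^{P-1}(1+p_1)\rfloor.$$
Then $|\Pr(f_2=1)-1/2|\le2^{-P}$. For half of the values of $Y_0$ we have $f_2=f_1$, and for the others $f_2$ does not depend on $f_1$. So the two values of $f_2$ disagree with probability $\delta_1$. Their joint law is within $O(1/n)$ in total variation of two uniform signs with correlation $\kappa=1-2\delta_1\ge0$.

*Step 3: recursive majority.* Majority of three maps the correlation $\kappa$ to $(3\kappa+\kappa^3)/4$. This multiplies $\kappa/(1-\kappa)$ by
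$$\frac{3+\kappa^2}{4+\kappa+\kappa^2}\le\frac34.$$
Hence $O(\log P)$ levels, on $P^{O(1)}$ copies, bring the correlation below $1/P$. The output $f_3$ equals 1 with probability $p=1/2+O(1/P)$, and both of its values equal 1 with probability $p'\le1/4+O(1/P)$. To keep the depth constant, cut the levels into $O(1)$ groups of at most $\log_3P$ levels. Each resulting piece is a monotone DNF with at most $2^P$ terms.

*Step 4: tribes.* Let $w=\lceil\log M\rceil$, so that $p^w=\Theta(1/M)$ and $(p')^w=O(1/M^2)$. Let $s=O(M)$ be the least integer with $\pi:=(1-p^w)^s\le1/2$. Then $\pi=1/2-O(1/M)$. Let $F$ be the OR of $s$ ANDs, each of $w$ copies of $f_3$. Both values of $F$ equal $-1$ with probability
$$(1-2p^w+(p')^w)^s\le\pi^2+s(p')^w.$$
The expectation in the lemma is therefore at most $(1-2\pi)^2+4s(p')^w=O(1/M)$.

In total we used at most $NM^3P^{O(1)}\le n/(2N)$ integers and $MP^{O(1)}\le M^2$ auxiliary bits. □

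*Proof.* (Proof of Theorem 1) Let $z$ be the sum of a block of $N$ uniform bits, and let $z'$ be the sum after noise of rate $1/N$. The variance is $N$. The sum increases with probability at least $\frac12(1-1/N)^{N-1}\ge1/(2e)$. More than $P$ bits flip with probability at most $1/P!$. So this pair is $N$-admissible.

Let $f$ be the function of Lemma 8 applied to the sums of disjoint blocks, with further input bits serving as $Y$. It has constant depth and polynomial size. The noise changes $Y$ with probability at most $M^2/N=o(1/M)$. Therefore $\mathrm{NS}_{1/N}(f)\ge1/2-O(1/M)$. The theorem follows because $1/N\le M^3/\sqrt n$ and $\mathrm{NS}_\epsilon$ is non-decreasing. □

## 6 Proof of Theorem 2

A statistical query, as in Kearns (1998), is a function $\chi:\{-1,1\}^n\times\{-1,1\}\to[-1,1]$. A valid answer is any number within the tolerance of $\mathbb E_x\chi(x,f(x))$. We let a hidden parity play the role of the noise in each block.

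*Proof.* (Proof of Theorem 2) Let $\sigma$ be a sum of $N$ uniform bits, and let $\beta,\beta'$ be independent uniform signs. The pair $(\sigma+\beta,\sigma+\beta')$ is $N$-admissible. Let $F$ be the function that Lemma 8 gives for this pair.

Split $x$ into blocks $x^{(u)}$ of length $N$, auxiliary bits $Y$, and unused bits. For a vector of signs $\beta$, let $F_\beta(x)=F(z,Y)$, where $z_u=\beta_u+\sum_ix^{(u)}_i$. By Cauchy–Schwarz and Lemma 8, every fixed hypothesis $H:\{-1,1\}^n\to\{-1,1\}$ satisfies
$$\mathbb E_{x,\beta}\,H(x)F_\beta(x)\le\big(\mathbb E_{x,\beta,\beta'}F_\beta(x)F_{\beta'}(x)\big)^{1/2}=O(M^{-1/2}).\tag{5}$$

For each block, independently let $h_u$ be a uniform sign times the parity of a uniform subset of the block. The target $f_h$ is obtained by substituting $\beta_u=h_u(x^{(u)})$. Parities have depth-2 threshold circuits of polynomial size. So, by Lemma 3, $f_h$ is a monotone threshold circuit of constant depth and polynomial size.

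The values of each $h_u$ are uniform and pairwise independent. Hence $f_h(x)$ and $f_h(x')$ are independent whenever $x$ and $x'$ differ in every block. For any query $\chi$, it follows that
$$\operatorname{Var}_h\big(\mathbb E_x\chi(x,f_h(x))\big)\le n2^{-N}.$$
By Chebyshev's inequality, the averaged answer $\mathbb E_{h,x}\chi(x,f_h(x))$ is valid except with probability $n2^{-N/2}$ over $h$. Let the oracle give this answer whenever it is valid.

Fix the coins of the algorithm, and consider its run on averaged answers. The queries and the hypothesis $H$ of this run do not depend on $h$. The actual run coincides with it except with probability $n2^{-N/4}$. By (5), the expected agreement is at most $1/2+O(M^{-1/2})+n2^{-N/4}$. □

## 7 Proof of Theorem 3

*Proof.* (Proof of Theorem 3) Define $f_h$ as in Section 6, but with one function $h:\{-1,1\}^N\to\{-1,1\}$ in every block. If $h$ belongs to the pseudorandom family, Lemma 3 shows that $f_h$ is a monotone threshold circuit of constant depth and polynomial size.

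Suppose a learner as in the statement exists. Given an oracle for $h$, run the learner on $f_h$, draw a fresh $x$, and accept if the hypothesis agrees with $f_h$ at $x$. This test is an oracle circuit of size $2^{O(n^{\alpha/3})}\le2^{N^\alpha}$. For pseudorandom $h$, it accepts with probability at least $1/2+\eta$.

Now let $h$ be a uniformly random function. Simulating the learner reads at most $n2^{n^{\alpha/3}}$ of its $2^N$ values. With probability $1-o(1)$, the blocks of $x$ are distinct and none of them has been read. Given such an $x$ and the whole simulation, the signs $h(x^{(u)})$ are independent and uniform. By (5), the test accepts with probability at most $1/2+o(1)$. This contradicts pseudorandomness. □

## 8 Conclusion and Future work

Under the uniform distribution, monotone threshold networks of fixed depth and polynomial size attain the worst exponents possible for monotone functions, both for noise-sensitivity and for statistical query complexity. Non-negative weights therefore cannot replace the assumption that the concept itself is robust.

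It would be interesting to find the least depth at which polynomial size suffices for these conclusions, and to make the construction explicit. We also do not know whether the factor $2^{O((\log n)^{3/4})}$ in Theorem 1 can be made polylogarithmic.
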